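\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{url,cite}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\ymin}{y_\mathrm{min}}
\newcommand{\ynat}{y^\mathrm{nat}}

\title{A Direct Proof That Greedy Tapering Is Optimal\\ For Linearly Progressing Opponent Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\vspace{-0.3in}

\begin{abstract}
\noindent We give a short proof of a theorem of Gradu and Recht: when the response to a drug is a linearly progressing opponent process, always taking the smallest dose that meets the next well-being constraint minimizes the cumulative dose. One change of variables turns the constraints into a monotone recursive inequality, which the greedy schedule satisfies with equality. The theorem follows by induction, without an existence argument or an exchange of doses. We also revisit their bound on average well-being under integral control. That bound is false as printed. After restoring a missing term proportional to the final dose, we prove it, under the same conditions on the gains, by summing the control law.
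\end{abstract}

\section{Introduction}

A person coming off a medication faces a trade-off: each dose brings relief now and deepens withdrawal later. Gradu and Recht \cite{gr} model this as the problem of minimizing total intake while well-being stays above a threshold. Their main theorem \cite[Theorem~4.2]{gr} says that, for the dose responses they call linearly progressing opponent processes, the greedy schedule is optimal. This paper gives a simpler proof of that theorem in its full generality.

The difficulty is that the greedy doses need not be the smallest at each time, since a larger dose today can permit a smaller one tomorrow. The original proof deals with this indirectly. It takes an optimal schedule, supposes that some dose is not greedy, moves part of that dose to the next step, verifies the constraints for the new schedule, and reaches a contradiction. It also needs an optimal schedule to exist, which is left implicit and follows from compactness.

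We compare \emph{drug levels} instead of doses, where the level is an exponentially discounted sum of past doses. Section~\ref{sec:prelim} recalls the model. In Section~\ref{sec:opt}, we show that the greedy schedule has the lowest level at every time. The cumulative dose is a positive combination of the levels, so the theorem follows. The argument needs no minimizer to start from, no perturbation and no contradiction, and it uses no outside result. It also shows that every nearly optimal schedule is close to the greedy one.

In Section~\ref{sec:integral}, we turn to the other theorem in the body of \cite{gr}, a bound for an integral controller. We give a counterexample to the printed statement and a short proof of a corrected one. Appendix~\ref{app:nonlin} carries the comparison of levels over to non-linear and time-varying responses whose slopes satisfy the analogous decay condition.

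\section{Related Work}\label{sec:related}

\paragraph{Tapering and Tolerance.} The model and the theorem are due to Gradu and Recht \cite{gr}, who build on the opponent-process theory of Solomon \cite{solomon}. Their exchange argument is the only earlier proof of the theorem that we know. It rests on the same inequality \eqref{eq:b} as ours, and in our variables their exchange lowers one level while fixing the others. The level itself is a discrete form of the standard one-compartment model of drug concentration, used for instance by Nouri and Tupper \cite{nt}. Here it is only a change of variables and adds no assumption.

\paragraph{Least Elements and Greedy Control.} The idea of finding coordinates in which a feasible set has a least element is classical. Mangasarian \cite{mangasarian} identified linear complementarity problems that can be solved as linear programs, and Cottle and Pang \cite{cp1,cp2} explained his results through least elements. In the terminology of that literature, the convolution matrix of our problem is a triangular hidden Z-matrix. Our contribution is to notice this structure and to use triangularity to replace the general theory by one induction.

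Taghavian et al.\ \cite[Theorem~3]{tdj} prove that a greedy policy is optimal for linear monotone control problems with a decreasing impulse response. Within a perturbation argument around an assumed optimum, they sum by parts and induct on undiscounted partial sums. That step is the closest precedent for our calculation. Their hypothesis excludes responses that become negative and then recover.

\paragraph{Long-Term Constraints.} Bounding an accumulated constraint violation by the final value of a clipped integrator is the standard virtual queue argument; see Neely \cite{neely}. Section~\ref{sec:integral} applies it with the dose in the role of the queue.

\section{Problem Setting and Preliminaries}\label{sec:prelim}

We keep the notation of \cite{gr}. Doses $u_t$ determine the \emph{well-being} $y_t$ through
\begin{equation}\label{eq:dynamics}
y_{t+1} = \sum_{k=0}^{t} g(k)\, u_{t-k} + \ynat_{t+1},
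\end{equation}
where $g$ is the \emph{impulse response} and the \emph{natural progression} $\ynat$ is an arbitrary real sequence. Fix a horizon $T\geq 1$ and a threshold $\ymin$. A schedule $u_0,\dots,u_{T-1}$ is \emph{feasible} if $u_t\geq 0$ and $y_{t+1}\geq \ymin$ for $0\leq t<T$. The aim is to minimize the \emph{cumulative dose} $\sum_{t=0}^{T-1}u_t$ over feasible schedules.

\begin{definition}[Linearly Progressing Opponent Process \cite{gr}]\label{def:lpop}
The response $g$ is an \emph{LPOP} if there are an integer $\tau_0\geq 1$ and a rate $\alpha\in[0,1)$ such that $g(k)>0$ for $k<\tau_0$, $g(k)\leq 0$ for $k\geq\tau_0$, and
\[
g(k)\leq \alpha\, g(k-1)\ \text{ for } 1\leq k<\tau_0,
\qquad
|g(k)|\geq \alpha\,|g(k-1)|\ \text{ for } k>\tau_0 .
\]
\end{definition}

The requirement $\tau_0\geq 1$, that is $g(0)>0$, is implicit in \cite{gr}, where the dose formula divides by $g(0)$. Apart from this, we use only that
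\begin{equation}\label{eq:b}
b(k) := \alpha\, g(k-1)-g(k)\ \geq\ 0 \qquad\text{for all } k\geq 1 .
\end{equation}
For $k\neq\tau_0$ this restates the two displayed conditions, and for $k=\tau_0$ it holds because $g(\tau_0)\leq 0<g(\tau_0-1)$.

\section{Optimal Tapering By Comparison Of Drug Levels}\label{sec:opt}

This section proves the main theorem. We first recall the greedy rule.

\begin{definition}[Minimum Effective Dose \cite{gr}]\label{def:med}
Given $u_0,\dots,u_{t-1}$, the \emph{minimum effective dose (MED)} at time $t$ is the smallest $u_t\geq 0$ for which $y_{t+1}\geq\ymin$.\footnote{This is the dose described in words in \cite[Section~4]{gr} and computed in equation (4.2) there. Definition~4.1 of that paper records that it is zero or gives $y_{t+1}=\ymin$.}
\end{definition}

\begin{theorem}[Gradu and Recht]\label{thm:main}
Let $g$ be an LPOP. For every natural progression, threshold and horizon, the schedule that takes the MED at each time is feasible and has the least cumulative dose among feasible schedules.
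\end{theorem}

\begin{proof}
Define the \emph{levels} of a schedule by $x_{-1}=0$ and $x_t=\alpha x_{t-1}+u_t$. Substituting $u_t=x_t-\alpha x_{t-1}$ into \eqref{eq:dynamics} gives
\[
y_{t+1}=g(0)\,x_t-\sum_{k=1}^{t} b(k)\,x_{t-k}+\ynat_{t+1}.
\]
The two constraints $u_t\geq 0$ and $y_{t+1}\geq\ymin$ therefore say exactly that
\begin{equation}\label{eq:recursion}
x_t\ \geq\ \max\Biggl\{\alpha x_{t-1},\ \frac{\ymin-\ynat_{t+1}+\sum_{k=1}^{t} b(k)\,x_{t-k}}{g(0)}\Biggr\},
\end{equation}
and the MED is the dose that gives equality. In particular, the MED schedule is feasible.

Let $x^\star$ be its levels, and let $x$ be those of any feasible schedule. By \eqref{eq:b}, the right side of \eqref{eq:recursion} is non-decreasing in the earlier levels. So if $x^\star_s\leq x_s$ for all $s<t$, then $x^\star_t\leq x_t$. By induction the MED schedule minimizes every level, and hence it minimizes
\begin{equation}\label{eq:total}
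\sum_{t=0}^{T-1}u_t = x_{T-1}+(1-\alpha)\sum_{t=0}^{T-2}x_t. \qedhere
\end{equation}
\end{proof}

The proof also shows why planning cannot help. By \eqref{eq:recursion}, a higher level today never lowers the level required later. By \eqref{eq:total}, total intake is the level that remains at the end plus all that has decayed along the way. The following remarks are consequences, and are not needed for the theorem.

\begin{remark}[Uniqueness and stability]\label{rmk:stable}
If $u^\star$ is the MED schedule and $u$ is feasible, then
\[
\sum_{t=0}^{T-1}|u_t-u_t^\star|\ \leq\ \frac{1+\alpha}{1-\alpha}\,\sum_{t=0}^{T-1}(u_t-u_t^\star).
\]
To see this, put $\xi_t=x_t-x_t^\star\geq 0$. Since $u_t-u_t^\star=\xi_t-\alpha\xi_{t-1}$, the left side is at most $(1+\alpha)\sum_{t<T}\xi_t$. By \eqref{eq:total}, the sum on the right is at least $(1-\alpha)\sum_{t<T}\xi_t$. In particular, $u^\star$ is the only optimal schedule.
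\end{remark}

\begin{remark}[Varying thresholds and uncertain progressions]
A time-varying threshold can be absorbed into $\ynat$. Also, a schedule is feasible for all progressions $\ynat\geq y^{\mathrm{nat,lb}}$ if and only if it is feasible for the given lower bound $y^{\mathrm{nat,lb}}$. The MED schedule for that lower bound is thus optimal among such schedules, which recovers \cite[Proposition~4.3]{gr}.
\end{remark}

\section{Average Well-Being Under Integral Control}\label{sec:integral}

For the case where $g$ is not known, Gradu and Recht propose the control law
\begin{equation}\label{eq:integral}
u_t=\max\bigl\{0,\ u_{t-1}-K_+(y_t-\ymin)_+-K_-(y_t-\ymin)_-\bigr\},\qquad t\geq 0,
\end{equation}
where $(e)_+=\max(e,0)$, $(e)_-=\min(e,0)$, $u_{-1}=0$ and $y_0=\ynat_0$. Their Theorem~5.1 asserts that if $K_+\leq g(0)^{-1}\leq K_-$, then for every natural progression and every $T$,
\begin{equation}\label{eq:printed}
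\frac1T\sum_{t=1}^T y_t\ \geq\ \ymin-\frac{y_0-\ymin}{T}.
\end{equation}
This fails even for a constant natural progression and exact gains.

\begin{example}\label{ex:counter}
Let $g=(1,-1,0,0,\dots)$, an LPOP with $\tau_0=1$ and $\alpha=0$. Take $K_+=K_-=1$, $\ymin=0$ and $\ynat_t=-1$ for all $t\geq 0$. Whenever $y_t\leq 0$, the law \eqref{eq:integral} gives $u_t-u_{t-1}=-y_t$, so that $y_{t+1}=-y_t-1$. Hence $(y_0,y_1,y_2,\dots)=(-1,0,-1,0,\dots)$. The left side of \eqref{eq:printed} is $-\lfloor T/2\rfloor/T$, which tends to $-1/2$, while the right side is $1/T$.
\end{example}

The slip is in the telescoping step of the original proof. The double sum there produces $\sum_{k=1}^{T}g(k)u_{T-k}$, but it is evaluated as if the term $k=0$ were also present. Accounting for that term gives the following statement, whose proof does not use the dynamics at all.

\begin{theorem}\label{thm:integral}
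Suppose $g(0)>0$ and $K_+\leq g(0)^{-1}\leq K_-$. For every natural progression and every $T\geq 1$, the law \eqref{eq:integral} ensures
\[
\frac1T\sum_{t=1}^T y_t\ \geq\ \ymin-\frac{y_0-\ymin+g(0)\,u_T}{T}.
\]
\end{theorem}

\begin{proof}
The gain conditions give $K_+(e)_++K_-(e)_-\leq e/g(0)$ for every real $e$. Hence \eqref{eq:integral} implies $y_t-\ymin\geq g(0)(u_{t-1}-u_t)$. Summing over $0\leq t\leq T$ yields $\sum_{t=0}^T(y_t-\ymin)\geq -g(0)u_T$, which rearranges to the claim.
\end{proof}

In Example~\ref{ex:counter} we have $u_T=\lfloor T/2\rfloor+1$, so the corrected bound is attained for every $T$. The printed bound \eqref{eq:printed} is valid whenever $u_T=0$, and the shortfall in average well-being is $O(1/T)$ whenever the doses stay bounded.

\section{Conclusion \& Discussion}

For a linearly progressing opponent process, the feasible trajectories of drug levels have a least element, and the greedy rule constructs it one step at a time. Optimality, uniqueness and stability all follow from this. The same schedule minimizes every non-decreasing function of the levels, such as the peak level.

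For integral control, Theorem~\ref{thm:integral} is weaker than the printed claim, as Example~\ref{ex:counter} shows it must be. It gives a vanishing average shortfall when $u_T/T\to 0$. We have not determined for which responses and natural progressions this happens.

\appendix

\section{Extension to non-linear and time-varying responses}\label{app:nonlin}

Gradu and Recht also discuss responses that are non-linear or vary with time. The comparison of levels handles both at once. Replace \eqref{eq:dynamics} by
\[
y_{t+1}=\sum_{s=0}^{t} g_{t,s}(u_s)+\ynat_{t+1},
\]
where each $g_{t,s}:[0,\infty)\to\mathbb{R}$ is differentiable. The analogue of \eqref{eq:b} is that, for some $\alpha\in[0,1)$,
\begin{equation}\label{eq:slopes}
g_{t,s}'(v)\ \leq\ \alpha\, g_{t,s+1}'(w)\qquad\text{for all } 0\leq s<t<T \text{ and all } v,w\geq 0 .
\end{equation}
A bounded response may be unable to reach the threshold, so we now have to assume that the MED exists.

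\begin{theorem}\label{thm:nonlin}
Suppose that \eqref{eq:slopes} holds and that the MED schedule $u^\star$ is defined at every time $t<T$. Then $u^\star$ has the least cumulative dose among feasible schedules.
\end{theorem}

\begin{proof}
Let $u$ be feasible and let $\xi_t=x_t-x_t^\star$ be the difference of levels. By \eqref{eq:total}, it suffices to show that no $\xi_t$ is negative. Suppose $t$ is the first time with $\xi_t<0$. Then $u_t-u_t^\star=\xi_t-\alpha\xi_{t-1}<0$, so $u_t^\star>0$. Minimality of $u^\star_t$ and continuity give $y^\star_{t+1}=\ymin$ and $g_{t,t}(u_t)<g_{t,t}(u_t^\star)$.

By the mean value theorem, $g_{t,s}(u_s)-g_{t,s}(u_s^\star)=m_s(u_s-u_s^\star)$, where $m_s$ is a value of $g'_{t,s}$. The previous paragraph shows that $m_t>0$, and \eqref{eq:slopes} gives $m_s\leq\alpha m_{s+1}$ for $s<t$. Therefore
\[
y_{t+1}-\ymin=\sum_{s=0}^{t}m_s(\xi_s-\alpha\xi_{s-1})=m_t\xi_t-\sum_{s=0}^{t-1}(\alpha m_{s+1}-m_s)\,\xi_s<0,
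\]
which contradicts the feasibility of $u$.
\end{proof}

\begin{remark}
In \cite[Appendix~B]{gr}, $g_{t,s}(u)=g(t-s,u)$, and \eqref{eq:slopes} becomes
\[
\sup_u\partial_u g(k+1,u)\leq\alpha\inf_u\partial_u g(k,u).
\]
For $k<\tau_0$ this follows from the hypotheses stated there. For $k\geq\tau_0$ the printed hypothesis is $\inf_u\partial_u g(k+1,u)\geq\alpha\sup_u\partial_u g(k,u)$, which in the linear case reverses the LPOP inequality. This appears to be a sign slip, and the printed version does not suffice. The linear response $g=(3,2,-9,0,0,\dots)$ satisfies it with $\tau_0=2$ and $\alpha=2/3$. For $T=4$, $\ymin=0$ and $(\ynat_1,\dots,\ynat_4)=(0,-6,-4,-21)$, the MED schedule is $(0,2,0,13)$, with cumulative dose $15$. The schedule $(3,0,11,0)$ gives well-being $(9,0,2,1)$, so it is feasible, and its cumulative dose is $14$.
\end{remark}

\end{document}
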